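# The Encoding Dimension of Robust Folding Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the encoding dimension that folding networks with continuous activations need if, with a given probability, they must have accuracy $\epsilon$ on a random tree and on all perturbations of its labels of size at most $r<\epsilon$. Let $D$ be the largest number of real coefficients in an input tree of restricted height. In the worst case over input distributions and vector valued mappings with Lipschitz constant 1 in the maximum norm, the dimension is $(1-(1-r/\epsilon)^2)D+O(\sqrt D)$. For sequences we find it up to an additive constant. For real valued mappings the same rate, relative to the size of one subtree of the root, is obtained as the failure probability tends to 0.

## 1. Introduction

A folding network compresses a labeled tree, from the leaves to the root, into a vector of fixed dimension and computes its output from this vector. Hammer [5] found that the necessary dimension depends drastically on the notion of approximation (see also the monograph [6]). In probability, dimension 2 is enough for every measurable mapping. In the maximum norm, the Borsuk–Ulam theorem forces a continuous network to use a dimension proportional to the size of the input. Kvalheim and Sontag [8, 9] established the same contrast for autoencoders on manifolds, and related obstructions appear in [3]. These lower bounds produce a single bad input. They do not tell us whether bad inputs must lie close to typical ones.

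We therefore ask how far approximation in probability can be strengthened: which dimension is needed if the network has to be accurate on the whole *$r$-neighborhood* of a random input? Radius 0 gives approximation in probability, and a radius exceeding the diameter of the label set gives the maximum norm. We consider vector valued mappings with Lipschitz constant 1 in the maximum norm, accuracy $\epsilon>r$, continuous activations, and arbitrary input distributions. We show that the asymptotic cost per input coefficient is exactly
$$\rho=2p-p^2,\qquad p=r/\epsilon .$$
Thus every fixed positive radius brings back exponential growth in the height when the fan-out is at least 2. On the other hand, storing all labels is wasteful for every $r<\epsilon$. To our knowledge, no such rate was known for folding networks, recurrent networks, or autoencoders.

Both bounds come down to the question of how many faces of a cross-polytope fit into a space of given dimension. Its linear version is familiar from compressed sensing [4]. Our nonlinear code combines a randomly shifted grid, a standard device in quantization, with the neighborly spheres of Novik and Zheng [11]. The lower bound uses the Lefschetz theorem for simplicial spheres [1, 7, 12]. The idea of applying this theorem to embeddable complexes goes back to Kalai and Sarkaria and was carried out in [1]. Our face count follows the upper bound theorem of Adin and Stanley for centrally symmetric spheres, see [11].

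## 2. The architecture and the approximation task

We use the notation of [5]. The set $(\mathbb R^m)_k^{\le T}$ consists of the trees of height at most $T$ with fan-out $k$ and labels in $\mathbb R^m$. A tree is either nil, of height 0, or of the form $a(t_1,\dots,t_k)$. The full tree of height $T$ has
$$D=D_T=m(1+k+\dots+k^{T-1})$$
label coefficients. Throughout, $|\cdot|$ is the maximum norm. For trees of the same structure, $|t-t'|$ is the largest difference of corresponding coefficients. We call $f$ **nonexpansive** if $|f(t)-f(t')|\le|t-t'|$ for all such pairs.

**Definition 1** *A **folding network** with **encoding dimension** $l$ is given by a vector $\mathbf y\in\mathbb R^l$ and feedforward networks $g:\mathbb R^{m+kl}\to\mathbb R^l$ and $h:\mathbb R^l\to\mathbb R^n$ with continuous activations. It computes $h\circ\tilde g_{\mathbf y}$, where $\tilde g_{\mathbf y}(\mathrm{nil})=\mathbf y$ and*
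$$\tilde g_{\mathbf y}(a(t_1,\dots,t_k))=g(a,\tilde g_{\mathbf y}(t_1),\dots,\tilde g_{\mathbf y}(t_k)).$$

**Definition 2** *Let $0<r<\epsilon$. The network **approximates $f$ robustly** at $t$ if $|h\circ\tilde g_{\mathbf y}(t')-f(t')|\le\epsilon$ for every tree $t'$ of the same structure with $|t'-t|\le r$.*

Put $p=r/\epsilon$ and $\rho=2p-p^2$, and let $\delta\in\,]0,1[$ be the permitted failure probability. Asymptotic statements refer to $T\to\infty$. Unless stated otherwise, their constants depend only on $m,k,p,\delta$.

Our bounds are expressed through
$$b_d(s)=\sum_{i=0}^{s}\binom{d/2}{i}\rho^i(1-\rho)^{d/2-i}\quad(2s<d),\qquad b_d(s)=1\quad(2s\ge d).$$
For even $d$ this is a binomial distribution function. For any $d>2s$, the derivative with respect to $\rho$ telescopes to a negative multiple of $\rho^s(1-\rho)^{d/2-s-1}$. Hence $b_d(s)$ is the probability that a Beta$(s+1,d/2-s)$ variable exceeds $\rho$, and it is nonincreasing in $d$. The Berry–Esseen theorem, applied to the neighboring even values of $d$, gives uniformly in $s$
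$$b_d(s)=\Phi\left(\frac{2s-\rho d}{\sqrt{2\rho(1-\rho)d}}\right)+O(d^{-1/2}),\tag{1}$$
where $\Phi$ is the standard normal distribution function.

## 3. Encoding sign patterns

A **complex** is a set $K\subseteq\{-1,0,1\}^d$ which is closed under replacing entries by 0. Equivalently, it is a simplicial subcomplex of the boundary of the cross-polytope. Let
$$C(K)=\{u\in\mathbb R^d\mid \operatorname{sgn}u\in K\}.$$
This is a closed cone, and we identify the polyhedron of $K$ with its points of norm 1. The **deleted product** $\tilde K$ consists of the pairs of such points which lie in disjoint faces, that is, the pairs $(u,v)$ with $u_iv_i\le0$ for all $i$. A mapping $\Psi$ on $\tilde K$ is **odd** if $\Psi(v,u)=-\Psi(u,v)$. Let $\mu_p$ be the distribution on $\{-1,0,1\}^d$ with independent entries, where $1$ and $-1$ each have probability $p/2$.

The face ring $\mathbb F[K]$ has one variable for each vertex, and the monomials not supported on a face are set to zero. We use the following results.

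**(A)** For $s\ge2$ and $d\ge2s$, there is a complex in $\{-1,0,1\}^d$ which triangulates the sphere $S^{2s-1}$ and contains every pattern with at most $s$ nonzero entries [11, Theorem 3.8].

**(B)** A finite simplicial complex of dimension $\nu$ embeds piecewise linearly in $\mathbb R^M$ if $2M\ge3\nu+3$ and its deleted product has a continuous odd mapping to $\mathbb R^M\setminus\{0\}$ [14].

**(C)** A finite simplicial complex which embeds piecewise linearly in $S^M$ is a subcomplex of a triangulation of $S^M$ [2, Theorem 2].

**(D)** If $\Sigma$ triangulates $S^{2s-2}$, then over a suitable infinite field $\mathbb F$ there are linear forms $\theta_1,\dots,\theta_{2s}$ such that multiplication by $\theta_{2s}$ maps the degree $s-1$ part of $\mathbb F[\Sigma]/(\theta_1,\dots,\theta_{2s-1})$ bijectively to its degree $s$ part. This is the middle case of the hard Lefschetz theorem [12], see also [7, Theorem 1.2].

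The remaining facts about face rings can be found in [13].

**Lemma 3** *(a) For $s\ge2$ there are a complex $\Delta\subseteq\{-1,0,1\}^d$, independent of $p$, with $\mu_p(\Delta)=b_d(s)$, and a continuous injection $\kappa:C(\Delta)\to\mathbb R^{2s}$.*

*(b) Let $s\ge4$. If $K\subseteq\{-1,0,1\}^d$ is a complex and $\tilde K$ has a continuous odd mapping to $\mathbb R^{2s-2}\setminus\{0\}$, then $\mu_p(K)\le b_d(s)$.*

**Proof:** If $2s\ge d$, take all patterns in (a), and (b) is trivial. Assume $2s<d$. Writing $\#\sigma$ for the number of nonzero entries, the Hilbert series of $\mathbb F[K]$ is $H_K(\zeta)=\sum_{\sigma\in K}(\zeta/(1-\zeta))^{\#\sigma}$. Therefore
$$\mu_p(K)=(1-p)^d\,H_K\bigl(p/(2-p)\bigr).\tag{2}$$

For (a), let $\Delta$ be the sphere from (A). Its cone is homeomorphic to $\mathbb R^{2s}$. As for every simplicial sphere of this dimension,
$$H_\Delta(\zeta)=(1-\zeta)^{-2s}\sum_{i=0}^{2s}\lambda_i\zeta^i\qquad\text{with }\lambda_i=\lambda_{2s-i}\ge0 .$$
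By (2),
$$\mu_p(\Delta)=(1-p)^{d-2s}\sum_{i=0}^{2s}\lambda_i(p/2)^i(1-p/2)^{2s-i}.$$
The sum is invariant under $p\mapsto2-p$, so it is a polynomial in $(1-p)^2=1-\rho$. Thus $\mu_p(\Delta)=(1-\rho)^{d/2-s}Q(\rho)$ with $\deg Q\le s$. Since $\Delta$ contains all patterns with $\#\sigma\le s$, we also have $\mu_p(\Delta)=1+O(\rho^{s+1})$ as $\rho\to0$ with $d,s$ fixed. These two properties determine $Q$ as the Taylor polynomial of $(1-\rho)^{s-d/2}$. The function $b_d(s)$ has both properties too, the second by the binomial series. This proves (a).

For (b), we may assume $K\neq\emptyset$. Let $K'$ consist of the patterns in $K$ with $\#\sigma\le s$. Its dimension is at most $s-1$, and $2(2s-2)\ge3s$. By (B) and (C), $K'$ is a subcomplex of a triangulation $\Sigma$ of $S^{2s-2}$. The ring $\mathbb F[K']$ is a quotient of $\mathbb F[\Sigma]$ and agrees with $\mathbb F[K]$ up to degree $s$. Hence (D) yields linear forms $\theta=(\theta_1,\dots,\theta_{2s})$ such that $\mathbb F[K]/(\theta)$ vanishes in degree $s$, and therefore in all higher degrees. Vanishing in degree $s$ is a maximal rank condition, so it holds for a nonempty Zariski open set of $\theta$.

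The ring $\mathbb F[K]$ is a quotient of the face ring of all patterns,
$$R=\mathbb F[X_1,Y_1,\dots,X_d,Y_d]/(X_1Y_1,\dots,X_dY_d),$$
which is Cohen–Macaulay of dimension $d$. A generic $\theta$ has the vanishing property and is also a regular sequence on $R$. Then $R/(\theta)$ has Hilbert series $(1-\zeta)^{2s}H_R(\zeta)$. Since $H_R$ and $H_\Delta$ agree up to degree $s$, the degree $i$ part of $R/(\theta)$ has dimension $\lambda_i$ for $i\le s$.

It follows that $\mathbb F[K]$ is generated as a module over $\mathbb F[\theta]$ by at most $\lambda_i$ elements of each degree $i<s$. For $0<\zeta<1$ this gives
$$H_K(\zeta)\le(1-\zeta)^{-2s}\sum_{i<s}\lambda_i\zeta^i\le H_\Delta(\zeta).$$
Now (2) and (a) prove (b). □

## 4. Robust approximation in probability

**Theorem 4** *Let $f:(\mathbb R^m)_k^{\le T}\to\mathbb R^n$ be nonexpansive and let $P$ be any Borel probability measure on its domain. Some folding network of encoding dimension at most $\rho D+O(\sqrt D)$ approximates $f$ robustly with probability at least $1-\delta$. For $k=1$, dimension $2s+1$ suffices whenever $s\ge2$ and $b_D(s)>1-\delta$. Both $g$ and $h$ can have linear outputs and one hidden layer with any prescribed continuous nonpolynomial activation.*

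**Proof:** The first step is a code for vectors. Fix $d$ and $s\ge2$, and take $\Delta,\kappa$ from Lemma 3. For $0<\eta<2\epsilon-2r$, let $\psi:\mathbb R\to\mathbb R$ be the continuous staircase which equals $\nu$ on $[2\epsilon\nu,\,2\epsilon(\nu+1)-\eta]$ for every $\nu\in\mathbb Z$ and is affine on the remaining open intervals, the *ramps*. Fix shifts $\omega_1,\dots,\omega_d$. For a vector $x$ of length $d'\le d$, define $z(x)\in\mathbb R^d$ by $z_i=\psi(x_i+\omega_i)$ for $i\le d'$ and $z_i=0$ otherwise. Starting with $v_0=0$, put
$$(u_i,v_i)=\exp(z_i+\tanh v_{i-1})\cdot(\sin\pi z_i,\ \cos\pi z_i),\qquad i=1,\dots,d.$$
The direction of $(u_i,v_i)$ determines $z_i$ modulo 2, and its Euclidean length determines $z_i+\tanh v_{i-1}$. Since $|\tanh|<1$, together they determine $z_i$ and $v_{i-1}$. Working backwards, we can recover $z$ from $(u_1,\dots,u_d,v_d)$.

Call $x$ *admissible* if $u\in C(\Delta)$, and in that case let
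$$E(x)=(\kappa(u),v_d)\in\mathbb R^{2s+1}.$$
The admissible vectors of each length form a closed set on which $E$ is continuous. Initial segments of admissible vectors are admissible, because $u_i$ has the sign of $\sin\pi z_i$. For admissible vectors of equal length,
$$E(x)=E(x')\iff z(x)=z(x')\ \Longrightarrow\ |x-x'|<2\epsilon.\tag{3}$$

Now choose the shifts independently and uniformly in $[0,4\epsilon]$. The function $\sin\pi\psi$ vanishes outside the ramps and has alternating signs on them. The interval of radius $r$ around $x_i+\omega_i$ meets at most one ramp. Let $\sigma_i$ be the sign on this ramp, or 0 if there is none. The $\sigma_i$ are independent, and each sign has probability $p'/2$, where $p'=p+\eta/(2\epsilon)$. If $\sigma$, padded with zeros, lies in $\Delta$, then all vectors within distance $r$ of $x$ are admissible. For every fixed $x$ this event has probability at least $\mu_{p'}(\Delta)$, which tends to $b_d(s)$ as $\eta\to0$.

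The second step is a code for trees. We construct a closed set $X$ of trees, containing all subtrees of its members, and a continuous $e:X\to\mathbb R^l$ such that for $t,t'\in X$ of the same structure:

(i) if the root labels agree and $e(t_i)=e(t_i')$ for $i=1,\dots,k$, then $e(t)=e(t')$;

(ii) if $e(t)=e(t')$, then $|f(t)-f(t')|<2\epsilon$.

For $k=1$, take $d=D$ and $s\ge 2$ with $b_D(s)>1-\delta$. By (1), the least such $s$ satisfies $2s+1\le\rho D+O(\sqrt D)$. List the coefficients of $t$ in a vector $x(t)$, starting at the leaf. Let $X$ consist of the $t$ with admissible $x(t)$, and put $e(t)=E(x(t))$. Both properties follow from (3).

For $k\ge2$, let $c$ be the least integer with $k^{-c}\le\rho$. If $T\le c$, then $D$ is bounded and we encode each tree by the list of its labels. Otherwise take $d=D_{T-c}\le D/k^c\le\rho D$ and the least $s\ge2$ with $b_d(s)>1-\delta/k^c$. Call a tree *low* if its height is at most $T-c$. Every low tree belongs to $X$ and is encoded by the list of its labels.

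The *blocks* of any other tree are its maximal nonempty low subtrees. All nodes outside the blocks have depth less than $c$, where the root has depth 0. Hence there are at most $k^c$ such nodes and at most $k^c$ blocks. The tree belongs to $X$ if the coefficient vector of each block is admissible. Its code lists the values of $E$ on the blocks and the labels outside the blocks. All codes are padded with zeros to length
$$l=\max\{d,\ k^c(2s+1+m)\}\le\rho D+O(\sqrt D),$$
where the inequality uses (1). Property (ii) follows from (3). For (i), note that a low subtree is determined by its structure and code, while the code of any other subtree already contains the entries which it contributes.

In both cases choose $\eta$ small. By the union bound and Fubini's theorem, there are shifts for which the $r$-neighborhood of $t$ lies in $X$ with $P$-probability greater than $1-\delta$. This remains true if we restrict the labels in $X$ to a sufficiently large cube. So we may assume that $X$ is compact.

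The last step turns $e$ into a network. There are finitely many structures, and we translate their compact sets of codes so that they become disjoint. By (i), $e(t)$ is now a function of $(a,e(t_1),\dots,e(t_k))$ for $t=a(t_1,\dots,t_k)\in X$. This function is continuous because a continuous surjection between compact Hausdorff spaces is a quotient mapping. By Tietze's theorem it extends to a continuous $g_0:\mathbb R^{m+kl}\to\mathbb R^l$.

By (ii), the coordinatewise midpoint of the values of $f$ on a fiber of $e$ has distance less than $\epsilon$ from each of these values. By compactness, the same vector works for all nearby fibers. A partition of unity on $e(X)$, followed by an extension, gives a continuous $h_0:\mathbb R^l\to\mathbb R^n$ with $\max_X|h_0\circ e-f|<\epsilon$.

Networks $g,h$ of the stated form approximate $g_0,h_0$ uniformly on compact sets [10]. With $\mathbf y=e(\mathrm{nil})$, induction on the height shows that $\tilde g_{\mathbf y}$ then tends to $e$ uniformly on $X$. Sufficiently good approximations therefore have error less than $\epsilon$ on $X$. □

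## 5. Optimality of the encoding dimension

The lower bounds use only the continuity of $g$ and $h$. The next lemma shows that every successful encoder gives rise to complexes as in Lemma 3(b), whether or not it uses a grid.

**Lemma 5** *Let $L>4\epsilon$, let $\gamma:[0,L]^d\to\mathbb R^l$ be continuous, and let $A\subseteq[0,L]^d$ be closed. Let $G$ consist of the points of $[0,L]^d$ within distance $r$ of $A$. Assume that any two points of $G$ with the same image differ by more than $2\epsilon$ in at most $j$ coordinates. If $s\ge4$ and $l+j\le2s-2$, then*
$$\operatorname{vol}(A)/L^d\ \le\ \mathbb E\,b_N(s)\ \le\ b_d(s)+4\epsilon d/L,$$
*where $N$ is binomial with parameters $d$ and $1-4\epsilon/L$.*

**Proof:** The second inequality holds because $N\ne d$ has probability at most $4\epsilon d/L$.

For the first, we work on the torus $(\mathbb R/2L\mathbb Z)^d$ with its uniform probability measure. Let $\phi$ replace each coordinate by its distance to $2L\mathbb Z$. This mapping is nonexpansive and carries the measure to the uniform distribution on $[0,L]^d$. Put $U=\phi^{-1}(G)$, and let $V(w_1,\dots,w_d)$ be the measure of
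$$\Bigl\{x\ \Bigm|\ x+\prod_i[0,w_i]\subseteq U\Bigr\}.$$
Since $\phi^{-1}(A)+[-r,r]^d\subseteq U$, we have $\operatorname{vol}(A)/L^d\le V(2r,\dots,2r)$.

First we show that $V$ is convex in each variable separately. Let $Z$ be a proper closed subset of a circle. For $w>0$, the starting points of arcs of length $w$ in $Z$ have total length
$$\sum_J\max\{\operatorname{length}(J)-w,\,0\},$$
where $J$ runs through the nondegenerate components of $Z$. For $w=0$ their total length is at least this sum. It is therefore a convex function of $w\ge0$. If $Z$ is the whole circle, it is constant. Now fix all $w_\nu$ with $\nu\ne i$, and consider the closed set of $x$ for which the box at $x$ with these sides and with $i$th side 0 lies in $U$. Applying the observation to its sections in direction $i$ and integrating gives convexity in $w_i$.

Next we pass to complexes. Fix $w$ with $2\epsilon<w<L/2$ and put $q=2r/w$. For a sign pattern $\sigma$, let $Q_\sigma$ be the box with opposite corners $0$ and $\sigma$. Define the complex
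$$K_x=\{\sigma\mid x+wQ_\sigma\subseteq U\}.$$
Using $2r=(1-q)\cdot0+q\cdot w$ in each variable, and then translation invariance, we obtain
$$V(2r,\dots,2r)\le\sum_\sigma\mu_q(\{\sigma\})\,V(w|\sigma_1|,\dots,w|\sigma_d|)=\int\mu_q(K_x)\,dx.\tag{4}$$

Finally we bound the integrand. Let $I$ be the set of indices for which $x_i$ has distance at least $w$ from $L\mathbb Z$. Let $K\subseteq\{-1,0,1\}^I$ consist of the patterns of $K_x$ supported in $I$. Since $K_x$ is a complex, $\mu_q(K_x)\le\mu_q(K)$.

For $(u,v)\in\tilde K$, extended by zeros outside $I$, the points $\xi=\phi(x+wu)$ and $\xi'=\phi(x+wv)$ lie in $G$. By the choice of $I$, they satisfy $|\xi_i-\xi_i'|=w|u_i-v_i|$. Moreover $|u-v|\ge1$, because $|u|=1$ and $u_iv_i\le0$. Hence the vector $\chi$ with entries
$$\chi_i=\operatorname{sgn}(\xi_i-\xi_i')\cdot\max\{|\xi_i-\xi_i'|-2\epsilon,\ 0\}$$
is nonzero. Let $W$ be a $j\times d$ Vandermonde matrix with distinct nodes, so that any set of at most $j$ columns is independent. The mapping
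$$\Psi(u,v)=(\gamma(\xi)-\gamma(\xi'),\ W\chi)\in\mathbb R^{l+j}\subseteq\mathbb R^{2s-2}$$
is continuous and odd. If its first component vanishes, then $\chi$ has at most $j$ nonzero entries. This is impossible for $j=0$ and implies $W\chi\ne0$ otherwise. So $\Psi$ has no zero.

Lemma 3(b) now bounds $\mu_q(K)$ by $b_{\#I}(s)$, evaluated with $q$ in place of $p$. For uniform $x$, the number $\#I$ is binomial with parameters $d$ and $1-2w/L$. Insert this into (4) and let $w$ decrease to $2\epsilon$. □

**Theorem 6** *Let $f:(\mathbb R^m)_k^{\le T}\to\mathbb R^D$ list the label coefficients, padded with zeros. Draw the labels of the full tree of height $T$ independently and uniformly from $[0,L]^m$, where $L>4\epsilon$. If $s\ge4$, a folding network of encoding dimension $l\le2s-2$ approximates $f$ robustly with probability at most $b_D(s)+4\epsilon D/L$. For fixed $L/\epsilon$ and $\alpha>0$, the probability of robust approximation is exponentially small in $D$ whenever*
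$$l\le\bigl(\rho(1-4\epsilon/L)-\alpha\bigr)D.$$

**Proof:** Identify these trees with points of $[0,L]^D$. Let $\gamma=\tilde g_{\mathbf y}$, and let $A$ be the closed set on which the approximation is robust. Two points of $G$ with the same code are both within $\epsilon$ of the same output. Thus Lemma 5 applies with $j=0$ and proves the first claim.

For the second claim, take $s=\max\{4,\lceil l/2\rceil+1\}$. Let $d$ be the largest even integer not exceeding $(1-4\epsilon/L-\alpha/2)D$. By monotonicity, $\mathbb E\,b_N(s)\le\Pr(N<d)+b_d(s)$. Both terms are binomial tails, and the second belongs to a variable with mean $\rho d/2\ge s+\alpha D/4-O(1)$. Hoeffding's inequality makes both exponentially small. □

In particular, the exponential lower bound already holds for independent uniform labels in a fixed cube. Letting the cube grow, we obtain a bound which matches Theorem 4.

**Corollary 7** *Let $l^*(T)$ be the least encoding dimension which permits robust approximation with probability at least $1-\delta$ for every $n$, every nonexpansive $f:(\mathbb R^m)_k^{\le T}\to\mathbb R^n$, and every input distribution. Then*
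$$l^*(T)=\rho D+O(\sqrt D).$$
*For $k=1$,*
$$l^*(T)=\rho D+\Phi^{-1}(1-\delta)\sqrt{2\rho(1-\rho)D}+O(1),$$
*and this expression is a lower bound for every $k$.*

**Proof:** Put $M=\rho D+\Phi^{-1}(1-\delta)\sqrt{2\rho(1-\rho)D}$. By (1), there is a constant $C$ such that, for large $D$, we have $b_D(s)<1-\delta$ if $2s\le M-C$ and $b_D(s)>1-\delta$ if $2s\ge M+C$. For the largest $s$ of the first kind, Theorem 6 with large $L$ gives $l^*(T)>2s-2$. Theorem 4 gives both upper bounds, using for $k=1$ the smallest $s$ of the second kind. □

The rate $\rho$ is not caused by the large output dimension. As in [5], a real valued mapping can use the root label to ask for one coefficient of a subtree.

**Corollary 8** *Define $l_1^*(T)$ in the same way for real valued mappings, and put $d=D_{T-1}$. Then*
$$(\rho-4\delta)d-O(\sqrt d)\ \le\ l_1^*(T)\ \le\ \rho d+O(\sqrt d).$$

**Proof:** For the upper bound, carry out the construction of Theorem 4 with $T-1$ and $\delta/k$, including the separation of different structures. Add to $X$ all trees of height $T$ whose root label lies in the large cube and whose $k$ subtrees lie in $X$. By the union bound, the shifts and the cube can be chosen so that the enlarged set contains the $r$-neighborhood of the input with probability greater than $1-\delta$.

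Two added trees with the same tuple $(a,e(t_1),\dots,e(t_k))$ have distance less than $2\epsilon$. The partition of unity argument therefore gives a continuous real function of this tuple which differs from $f$ by less than $\epsilon$. Use its value, padded with zeros, as the code of the tree. Then (i) and (ii) hold, and the last step of the construction applies.

For the lower bound, put $L=16\epsilon d$. Consider trees $t=a(t_1,\mathrm{nil},\dots,\mathrm{nil})$, where $t_1$ is full of height $T-1$ with coefficients $x\in\mathbb R^d$. Define
$$f(t)=\max_{1\le i\le d}\min\{x_i,\ L-|a_1-iL|\},$$
and $f=0$ on all other structures. This mapping is nonexpansive. It equals $x_i$ if $x\in[0,L]^d$ and $a=(iL,0,\dots,0)$. Draw such $x$ and $i$ independently and uniformly.

Suppose that a network of encoding dimension $l$ approximates $f$ robustly with probability at least $1-\delta$. Let $A$ be the closed set of those $x$ for which it fails at no more than $2\delta d$ values of $i$. Markov's inequality gives $\operatorname{vol}(A)/L^d\ge1/2$.

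Take $\gamma(x)=\tilde g_{\mathbf y}(t_1)$. The $d$ possible outputs depend on $x$ only through $\gamma(x)$. At each point of $G$, all but at most $2\delta d$ of them are within $\epsilon$ of the respective coordinate. Thus Lemma 5 applies with $j=\lfloor4\delta d\rfloor$. For $s=\max\{4,\lceil(l+j)/2\rceil+1\}$ it yields $b_d(s)\ge1/4$. By (1), $l+j\ge\rho d-O(\sqrt d)$. □

## 6. Conclusion

For continuous folding networks, universal approximation in probability with a bounded encoding dimension does not survive any fixed positive perturbation radius. For nonexpansive vector valued mappings and $r<\epsilon$, the worst case requires the fraction $1-(1-r/\epsilon)^2$ of the input dimension, and this fraction suffices up to lower order terms. It moves continuously from 0 to 1 and so connects the two regimes found in [5]. These results concern the encoding dimension alone. We have not bounded the number of hidden neurons or the size of the weights needed to attain it.
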